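# A SHORT CONVERGENCE PROOF FOR SOLODOV'S BILEVEL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's bundle method minimizes one finite convex function on $\Re^n$ over the minimizers of another. It works with a weighted sum of the two and may reduce the weight after every descent step. His main theorem states that the iterates approach the solution set if this set is nonempty and bounded, the upper level function is bounded below, the weights vanish but are not summable, the tolerances vanish, and the proximal parameters obey the usual safeguards. We give a short proof based on one energy, which at every sufficiently late update either becomes small or drops by a fixed multiple of the weight. Neither boundedness of the iterates nor feasibility of their accumulation points has to be established first. The same argument covers the case of finitely many descent steps, and a rescaling shows that the lower bound on the upper level function can be omitted.

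**Key words.** bilevel optimization, nonsmooth convex optimization, bundle methods, slow control, Lyapunov function

**AMS subject classifications.** 90C25, 90C30, 65K05

## 1. Introduction.

Given convex, possibly nondifferentiable functions $f_1,f_2:\Re^n\to\Re$, let $S_1$ be the solution set of the *bilevel problem*

$$
\begin{array}{ll}\text{minimize} & f_1(x)\\ \text{subject to} & x\in S_2=\arg\min\{f_2(y)\mid y\in\Re^n\}.\end{array}\tag{1.1}
$$

A feasible convex program with constraints $g_i(x)\le0$ takes this form with $f_2=\sum_i\max\{0,g_i\}$, whether or not a constraint qualification holds.

Solodov [11] proposed to solve (1.1) by proximal bundle steps on the functions

$$
F_\sigma=\sigma f_1+f_2,\qquad\sigma>0,\tag{1.2}
$$

where the weight $\sigma=\sigma_k$ may be reduced as soon as one descent step is found. The weights satisfy

$$
\sigma_k\to0,\qquad\sum_{k=0}^\infty\sigma_k=+\infty.\tag{1.3}
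$$

Assume that $S_1$ is nonempty and bounded, that $f_1$ is bounded below, and that the other parameters are chosen as in section 3. The main theorem [11, Thm. 3.3] then says that $\operatorname{dist}(x^k,S_1)\to0$ whenever there are infinitely many descent steps. Its companion [11, Thm. 3.4] says that otherwise the final iterate solves (1.1), even if the weights are summable.

In this paper we obtain both results from one argument. Normalize the optimal values of both levels to zero. The difficulty is that $f_1$ can be negative at infeasible points, so a step may move away from $S_1$. The proof in [11] drops the term with $f_2$ from its distance estimate and must then track the sign of $f_1(x^k)$. We keep the two terms together. Outside any neighborhood of $S_1$, their sum $F_\sigma$ is at least a positive multiple of $\sigma$ once $\sigma$ is small. This gives an energy $V_k\ge\operatorname{dist}(x^k,S_1)^2$ with the following property: for each $r>0$ there is $\gamma>0$ such that

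$$
V_{k+1}\le\max\{2r^2,\;V_k-\gamma\sigma_k\}\quad\text{for all large }k.\tag{1.4}
$$

Convergence is immediate from (1.3) and (1.4). We also deduce that $f_1$ need not be bounded below.

Let us compare this with earlier work. The only previous proof of the theorem that we know is the original one. It shows in turn that the predicted decreases are summable, that the iterates are bounded, that their accumulation points are feasible, and that these points are optimal. The second and fourth stages each split according to whether $f_1(x^k)$ falls below the optimal value infinitely often, and they keep track of the last index at which it did so. This case distinction comes from Cabot's analysis of the proximal point method [2]; related analyses appear in [12, 4]. Our proof needs none of the first three stages, nor this case distinction, and it extracts no subsequences.

The ingredients have precedents. The principle that an iterate is either near the solution set or makes definite progress is classical for subgradient methods [10, Chap. 2]. The closest bilevel argument of this kind that we know is that of Helou and Simões [6, Props. 2 and 3]. They apply the principle twice, first to $S_2$ and then to $S_1$. They also assume bounded subgradients, vanishing displacements, and lower level errors of order $o(\sigma_k)$, none of which is a hypothesis here. Energies combining a squared distance with a weighted objective are used for bilevel proximal gradient methods in [8, 1]. The function $\max\{f_1,f_2\}$ in Proposition 3.2 already occurs in [11], and the passage from bounds on both objectives to proximity to $S_1$ under compactness is studied in [5]. Lemma 2.1 and Proposition 3.1 are standard bundle arguments [7, 3], included to make the paper self-contained. Our contribution is the reduction of the bilevel analysis to (1.4).

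We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\partial f$ for the subdifferential of $f$. When the closed convex set $S_1$ is nonempty, $P(x)$ is the projection of $x$ onto it and $d(x)=\operatorname{dist}(x,S_1)=\|x-P(x)\|$. Besides the optimality conditions for convex minimization, we use the facts that a finite convex function on $\Re^n$ is continuous and that its subgradients are bounded on bounded sets [9, Cor. 10.1.1 and Thm. 24.7].

## 2. The algorithm.

The method has two counters: $\ell$ counts subproblems, and $k$ counts updates of the center $x^k$ and the weight $\sigma_k$. In a formula containing both, $k$ has the value current at iteration $\ell$.

Iteration $\ell$ uses a proximal parameter $\mu_\ell>0$ and a convex model $\Psi_\ell:\Re^n\to\Re$ satisfying

$$
\Psi_\ell\le F_{\sigma_k}.\tag{2.1}
$$

The trial point $y^\ell$ is the unique solution of

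$$
\min_{y\in\Re^n}\Big\{\Psi_\ell(y)+\frac{\mu_\ell}{2}\|y-x^k\|^2\Big\}.\tag{2.2}
$$

It determines the quantities

$$
\hat g^\ell=\mu_\ell(x^k-y^\ell),\qquad
\hat\varepsilon_\ell=F_{\sigma_k}(x^k)-\Psi_\ell(y^\ell)-\frac{\|\hat g^\ell\|^2}{\mu_\ell},\qquad
\delta_\ell=\hat\varepsilon_\ell+\frac{\|\hat g^\ell\|^2}{2\mu_\ell},\tag{2.3}
$$

and the *aggregate function* $l_\ell(y)=\Psi_\ell(y^\ell)+\langle\hat g^\ell,y-y^\ell\rangle$.

**LEMMA 2.1.** *The optimal value of (2.2) is $F_{\sigma_k}(x^k)-\delta_\ell$. Moreover, $l_\ell\le\Psi_\ell$, $\hat\varepsilon_\ell\ge0$, and*

$$
F_{\sigma_k}(x^k)-F_{\sigma_k}(y)\le\hat\varepsilon_\ell+\langle\hat g^\ell,x^k-y\rangle\quad\text{for all }y\in\Re^n.\tag{2.4}
$$

*Proof.* The first assertion follows by substitution from (2.3). Optimality in (2.2) means that $\hat g^\ell\in\partial\Psi_\ell(y^\ell)$, that is, $l_\ell\le\Psi_\ell$. By (2.3), $l_\ell(y)=F_{\sigma_k}(x^k)-\hat\varepsilon_\ell+\langle\hat g^\ell,y-x^k\rangle$, so (2.1) yields (2.4). Taking $y=x^k$ gives $\hat\varepsilon_\ell\ge0$. ∎

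**ALGORITHM 2.1** (Solodov's method, with general models).

*Step 0.* Choose $m\in(0,1)$, $x^0\in\Re^n$, and $\sigma_0,\beta_0>0$. Put $k=0$ and $\ell=1$.

*Step 1.* Choose $\mu_\ell>0$ and a model satisfying (2.1). If iteration $\ell-1$ was a null step, require also that, for some $g^{\ell-1}\in\partial F_{\sigma_k}(y^{\ell-1})$ and all $y$,

$$
\Psi_\ell(y)\ge\max\big\{l_{\ell-1}(y),\;F_{\sigma_k}(y^{\ell-1})+\langle g^{\ell-1},y-y^{\ell-1}\rangle\big\}.\tag{2.5}
$$

Solve (2.2) and compute (2.3).

*Step 2.* The step is *serious*, and $x^{k+1}=y^\ell$, if

$$
F_{\sigma_k}(y^\ell)\le F_{\sigma_k}(x^k)-m\delta_\ell.\tag{2.6}
$$

The step is *idle*, and $x^{k+1}=x^k$, if (2.6) fails but

$$
\max\{\hat\varepsilon_\ell,\|\hat g^\ell\|\}\le\beta_k\sigma_k.\tag{2.7}
$$

If both tests fail, the step is *null*.

*Step 3.* After a serious or idle step, choose $\sigma_{k+1}\in(0,\sigma_k]$ and $\beta_{k+1}\in(0,\beta_k]$, and increase $k$ by one. In all cases, increase $\ell$ by one and return to Step 1.

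Every run of [11, Algorithm 2.1] is a run of this scheme. The bundle stored there is a finite set of pairs $(a_1^i,a_2^i)$ of affine minorants of $(f_1,f_2)$, and $\Psi_\ell=\max_i(\sigma_ka_1^i+a_2^i)$. Updating the linearization errors only rewrites these minorants about a new center. Each iteration adds the pair of linearizations at $y^\ell$. Whenever pairs are deleted, it also adds the convex combination of the old pairs given by the multipliers of (2.2). Both additions are pairs of minorants, so (2.1) holds.

The weighted sum of the combined pair has slope $\hat g^\ell$ and, by complementarity, value $\Psi_\ell(y^\ell)$ at $y^\ell$. It therefore equals $l_\ell$. If a null step deletes nothing, then $\Psi_{\ell+1}\ge\Psi_\ell\ge l_\ell$. Together with the new linearizations, this gives (2.5) in either case.

## 3. Convergence analysis.

The proximal parameters are assumed to satisfy

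$$
0<\hat\mu\le\mu_\ell\le\bar\mu\ \text{ for all }\ell,\qquad\mu_{\ell+1}\ge\mu_\ell\ \text{ if steps }\ell\text{ and }\ell+1\text{ are both null}.\tag{3.1}
$$

This is implied by the hypothesis of [11], where idle steps are counted among the null steps. We begin by checking that the sequence $\{x^k\}$ is infinite.

**PROPOSITION 3.1.** *If $f_1,f_2$ are convex and (3.1) holds, then Algorithm 2.1 increases $k$ infinitely often.*

*Proof.* Otherwise all steps are eventually null, with a fixed center $x$ and a fixed function $F=F_{\sigma_k}$. For such $\ell$, Lemma 2.1, (2.5), and (3.1) give

$$
F(x)-\delta_{\ell+1}\ge l_\ell(y^{\ell+1})+\frac{\mu_\ell}2\|y^{\ell+1}-x\|^2=F(x)-\delta_\ell+\frac{\mu_\ell}2\|y^{\ell+1}-y^\ell\|^2,
$$

where the equality follows by expanding the square about $y^\ell$. Hence $\delta_\ell$ decreases to some $\delta\ge0$, and $y^{\ell+1}-y^\ell\to0$. Since $\hat\mu\|y^\ell-x\|^2\le2\delta_\ell$, the points $y^\ell$ are bounded, and so are the subgradients $g^\ell$. By (2.5) and the failure of (2.6),

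$$
F(x)-\delta_{\ell+1}\ge\Psi_{\ell+1}(y^{\ell+1})>F(x)-m\delta_\ell+\langle g^\ell,y^{\ell+1}-y^\ell\rangle.
$$

In the limit $\delta\le m\delta$, so $\delta=0$. As $\hat\varepsilon_\ell\le\delta_\ell$ and $\|\hat g^\ell\|^2\le2\bar\mu\delta_\ell$, test (2.7) eventually holds, a contradiction. ∎

From now on $S_1\ne\emptyset$. Adding constants to $f_1$ and $f_2$, and shifting the models accordingly, affects neither the iterates nor the tests. We may thus assume that both optimal values are zero, so that

$$
f_2\ge0,\qquad S_1=\{x\mid\max\{f_1(x),f_2(x)\}\le0\},\qquad F_\sigma=0\ \text{ on }S_1.\tag{3.2}
$$

The next statement concerns only the problem, not the algorithm.

**PROPOSITION 3.2.** *Let $f_1,f_2$ be convex and normalized as above, with $S_1$ nonempty and bounded. For every $r>0$ there are $c,\tau>0$ such that*

$$
F_\sigma(x)\ge c\,\sigma\,(1+d(x))\quad\text{whenever }d(x)\ge r\text{ and }0<\sigma\le\tau.\tag{3.3}
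$$

*Proof.* The set $K=\{w\mid d(w)=r\}$ is compact and disjoint from $S_1$. By (3.2), there are $a,b>0$ such that $\max\{f_1,f_2\}\ge a$ and $f_1\ge-b$ on $K$. Let $0<\sigma\le\tau:=a/(a+b)$ and $w\in K$. If $f_1(w)\ge a$, then $F_\sigma(w)\ge\sigma a$. If $f_2(w)\ge a$, then again $F_\sigma(w)\ge a-\sigma b\ge\sigma a$.

Now let $d(x)\ge r$ and $t=r/d(x)$. The point $w=tx+(1-t)P(x)$ has projection $P(x)$, so it lies in $K$. Convexity and $F_\sigma(P(x))=0$ give $\sigma a\le F_\sigma(w)\le tF_\sigma(x)$. Since $1/t\ge(1+d(x))/(1+r)$, we obtain (3.3) with $c=a/(1+r)$. ∎

We can now prove the main result, which contains Theorems 3.3 and 3.4 of [11].

**THEOREM 3.3.** *Let $f_1,f_2$ be convex, with $f_1$ bounded below and $S_1$ nonempty and bounded. In Algorithm 2.1, let (3.1) hold, $\sigma_k\to0$, and $\beta_k\to0$. Suppose that $\sum_k\sigma_k=+\infty$ or that infinitely many steps are idle.*

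*Then $\operatorname{dist}(x^k,S_1)\to0$. In particular, $\{x^k\}$ is bounded and its accumulation points solve (1.1).*

*Proof.* Choose $M$ with $f_1\ge-M$. Put $C=2/(m\hat\mu)$, $d_k=d(x^k)$, and

$$
V_k=d_k^2+C\big(F_{\sigma_k}(x^k)+M\sigma_k\big).
$$

The function $F_\sigma+M\sigma=\sigma(f_1+M)+f_2$ is nonnegative and nondecreasing in $\sigma$. Therefore $V_k\ge d_k^2$ and

$$
V_{k+1}\le d_{k+1}^2+C\big(F_{\sigma_k}(x^{k+1})+M\sigma_k\big).\tag{3.4}
$$

Let $\ell$ be the iteration that defines $x^{k+1}$. Taking $y=P(x^k)$ in (2.4) gives

$$
F_{\sigma_k}(x^k)\le\hat\varepsilon_\ell+\langle\hat g^\ell,x^k-P(x^k)\rangle.\tag{3.5}
$$

Fix $r>0$, and take $c,\tau$ from Proposition 3.2. Choose $k_0$ so that, for all $k\ge k_0$,

$$
\sigma_k\le\tau,\qquad\beta_k<c,\qquad C\sigma_k\big(c(1+r)+M\big)\le r^2.
$$

For each $k\ge k_0$, consider the inequality

$$
F_{\sigma_k}(x^{k+1})<c\,\sigma_k(1+d_{k+1}).\tag{3.6}
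$$

It holds at every idle step, by (3.5), (2.7), and $x^{k+1}=x^k$.

*If (3.6) holds*, then $d_{k+1}<r$ by (3.3). Hence (3.4) and the choice of $k_0$ give

$$
V_{k+1}\le2r^2.\tag{3.7}
$$

*If (3.6) fails*, then the step is serious, and $F_{\sigma_k}(x^k)\ge F_{\sigma_k}(x^{k+1})\ge c\sigma_k$. Using in turn $x^{k+1}=x^k-\hat g^\ell/\mu_\ell$, (3.5), and (2.6), we find

$$
\begin{aligned}
d_{k+1}^2\le\|x^{k+1}-P(x^k)\|^2
&=d_k^2-\frac2{\mu_\ell}\langle\hat g^\ell,x^k-P(x^k)\rangle+\frac{\|\hat g^\ell\|^2}{\mu_\ell^2}\\
&\le d_k^2+\frac2{\mu_\ell}\big(\delta_\ell-F_{\sigma_k}(x^k)\big)\\
&\le d_k^2+C\big(F_{\sigma_k}(x^k)-F_{\sigma_k}(x^{k+1})\big)-\frac{2c}{\bar\mu}\sigma_k.
\end{aligned}
$$

Substitution into (3.4) yields

$$
V_{k+1}\le V_k-\frac{2c}{\bar\mu}\sigma_k.\tag{3.8}
$$

Inequality (3.6) must hold for some $k\ge k_0$. Otherwise there would be only finitely many idle steps, and (3.8) with $V_k\ge0$ would force $\sum_k\sigma_k<+\infty$. Thus the bound $V_k\le2r^2$ is reached, and both (3.7) and (3.8) preserve it. Consequently $d_k^2\le2r^2$ for all large $k$. As $r$ was arbitrary, $d_k\to0$. The remaining assertions follow from the compactness of $S_1$. ∎

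If there are only finitely many serious steps, then infinitely many steps are idle by Proposition 3.1, and $\{x^k\}$ is eventually constant. Theorem 3.3 shows that its final value lies in $S_1$, with no condition on $\sum_k\sigma_k$. This is [11, Thm. 3.4].

The results of [11] stated in the introduction are now proved. Since Propositions 3.1 and 3.2 use no global lower bound on $f_1$, we can go slightly further.

**COROLLARY 3.4.** *Theorem 3.3 remains true without the assumption that $f_1$ is bounded below.*

*Proof.* Take $\tau$ from Proposition 3.2 with $r=1$, and put $\tilde f_1=F_\tau$. This convex function is positive outside the compact set $\{x\mid d(x)\le1\}$, so it is bounded below. It equals $\tau f_1$ on $S_2$, so replacing $f_1$ by $\tilde f_1$ leaves $S_1$ unchanged.

After discarding finitely many iterations, we have $\sigma_k\le\tau/2$. Put

$$
\theta_k=\frac{\tau}{\tau-\sigma_k}\in[1,2],\qquad\tilde\sigma_k=\frac{\sigma_k}{\tau-\sigma_k},\qquad\tilde\beta_k=\tau\beta_k.
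$$

Then $\tilde\sigma_k\tilde f_1+f_2=\theta_kF_{\sigma_k}$ and $\tilde\beta_k\tilde\sigma_k=\theta_k\beta_k\sigma_k$. Multiplying $\Psi_\ell$ and $\mu_\ell$ by $\theta_k$ preserves $y^\ell$ and multiplies both sides of (2.1) and (2.5)–(2.7) by $\theta_k$. The same points, with the same types of steps, therefore form a run of Algorithm 2.1 for $(\tilde f_1,f_2)$.

This run satisfies (3.1) with $2\bar\mu$ in place of $\bar\mu$. Its weights $\tilde\sigma_k$ are nonincreasing and lie between $\sigma_k/\tau$ and $2\sigma_k/\tau$, and $\tilde\beta_k\to0$. Hence Theorem 3.3 applies. ∎

## 4. Concluding remarks.

We have derived the convergence of Solodov's method from a lower bound for $F_\sigma$ away from the bounded solution set and a one-step estimate for a single energy. In the setting and notation of Theorem 3.3 and its proof, iterating (3.7) and (3.8) also gives

$$
\operatorname{dist}(x^k,S_1)^2\le\max\Big\{2r^2,\;V_{k_0}-\frac{2c}{\bar\mu}\sum_{j=k_0}^{k-1}\sigma_j\Big\},\qquad k\ge k_0.
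$$

Here $c$ and $k_0$ depend on $r$ and on the problem, so this is not a uniform rate. Like the original theorem, Theorem 3.3 concerns the distance to $S_1$ and does not assert that the iterates converge to a single point.
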